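# Statistical Guarantees for Link Prediction at Fixed Depth: Dimension Replaces Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many walk counts a linear graph neural network (GNN) needs in order to predict links in a graph sampled from a graphon. A linear readout needs as many as the graphon has distinct eigenvalues, which is typically infinite. We show that for a learned nonlinear readout the answer is a dimension $\kappa$, at most $2q/\alpha$ for an $\alpha$-Hölder graphon on $[0,1]^q$. For every graphon and almost every small perturbation of its eigenvalues, any $m>\kappa$ consecutive moments determine the edge probabilities exactly. This gives a fixed-depth predictor with polynomially small error on sparse graphons of infinite rank. For analytic graphons we identify sharp thresholds. Fewer than $\kappa$ moments fail, $\kappa+1$ give consistency, $\kappa+2$ give the optimal rate, and $2\kappa+1$ give consistency for all pairs at once.

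## 1 Introduction

Many successful link predictors count short walks between two vertices and pass the counts to a small neural network (Chamberlain et al., 2023; Dong et al., 2024). They use very few message-passing layers. It is natural to ask whether so few counts can contain the probability of an edge, and what property of the network decides how many are needed.

We study this question in the graphon model. Each vertex $i\in[n]$ has an independent latent feature $\omega_i\sim\pi$. Given these, edges appear independently with probabilities $\rho_nW(\omega_i,\omega_j)$. Suitably normalized, the number of walks of length $k$ between two vertices estimates the *moment* $W^{(k)}(\omega_i,\omega_j)$, where $W^{(k)}$ is the kernel of the $k$th power of the operator $W$.

Chung, Saberi and Austern (2024) introduced a linear GNN with random inputs, LG-GNN, whose inner products estimate these moments. They showed that if $W$ has $m_W<\infty$ distinct nonzero eigenvalues, then $W$ is a linear combination of $m_W$ moments. They accordingly proposed $m_W$ as the complexity that sets the depth. If $m_W=\infty$, their predictor is inconsistent at every fixed depth. They also showed that one inner product can fail to identify $W$, and suggested learning a function of several.

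The main contribution of this paper is that, for such a learned function, the rank is no longer the obstacle. What matters is the *pair dimension* $\kappa$, the dimension of the set of vertex pairs as seen by the eigenspaces of $W$. It is $0$ for block models, at most $1$ for Lipschitz geometric kernels on spheres of any dimension, and at most $2q/\alpha$ for $\alpha$-Hölder graphons on $[0,1]^q$.

Theorem 4.2 states that, for arbitrary eigenspaces and almost every spectrum, $W$ is an exact function of any $m>\kappa$ consecutive moments. Theorem 4.3 shows that this function can be learned from one graph in polynomial time. Its error is polynomially small, uniformly over Hölder classes. For example, for a dense Lipschitz graphon on $[0,1]$ with generic spectrum, three layers and three inner products suffice.

For analytic graphons we also find what each further moment buys. Let $\Delta_n=n\rho_n$, let $d_n$ be the embedding dimension, and put $\varepsilon_n=\Delta_n^{-1/2}+d_n^{-1/2}$. Theorems 4.4, 5.1 and 5.2 give the following for almost every spectrum.

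| Moments | Conclusion |
|---|---|
| $m<\kappa$ | The moments do not determine $W$. |
| $m=\kappa$ | They still fail on an open set of graphons. |
| $m=\kappa+1$ | Mean squared error $\tilde O(\varepsilon_n)$, tight on an open set when $d_n\le\Delta_n/\mathrm{polylog}\,n$. |
| $m\ge\kappa+2$ | Mean squared error $\tilde O(\varepsilon_n^2)$, optimal among all estimators when $d_n\ge\Delta_n$. |
| $m\ge2\kappa+1$ | A continuous decoder exists and all pairs are estimated consistently. With $2\kappa$ moments there may be no continuous decoder. |

Two aspects of these results deserve emphasis. First, only eigenvalues are perturbed, by an arbitrarily small amount. Block structure, symmetries and constant degrees are preserved, so the results cover the degree-regular models on which Chung et al. show that the classical GCN fails. Some exception is unavoidable (Proposition 6.2). Second, the lower bounds on $m$ concern predictors built from moments. They are not lower bounds for every nonlinear architecture.

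### 1.1 Organization of the Paper

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 contains the positive results and Section 5 the negative ones. Section 6 treats common models and exceptional spectra. All proofs are in the appendices.

## 2 Related Works

Walk counts have served as similarity scores since Katz (1953). Sarkar et al. (2010) justified them in geometric models, and Zhang and Chen (2018) showed that decaying sums of them are well approximated locally. Dong et al. (2024) estimate them by propagating random vectors. Keriven et al. (2021) prove universality of GNNs with node identifiers on several random graph models. Our question is how many moments determine the edge probability exactly. Besides Chung et al. (2024), the closest answer is that of Sogan and Rebafka (2026), who identify latent positions from rooted path densities for generic graphons of finite rank.

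In graphon estimation, minimax rates are due to Gao et al. (2015). Xu (2018) showed that singular value thresholding has error $\tilde O(1/\Delta_n)$ on analytic graphons. We obtain that rate from a bounded number of message-passing rounds and $\kappa+2$ numbers per pair. Rubin-Delanchy (2020) observed that spectral embeddings of infinite-rank kernels lie near sets of small Hausdorff dimension.

Our method comes from delay embedding in dynamics (Takens, 1981; Sauer et al., 1991). We use the covering and Fubini argument of Barański et al. (2020), who showed that more than $\dim X$ generic measurements are almost surely injective on $X$. The effect of self-intersections on prediction error was described by Schroer et al. (1998). Those theorems add a generic polynomial to the observable, and so do not apply here: our observables are prescribed, and only the eigenvalues vary, entering all moments at once and nonlinearly. The replacement is a Vandermonde dichotomy (Lemma B.3) and its quantitative forms (Lemmas C.2 and D.3). Proposition 6.2(c) follows an idea of Sontag (2002); see also Amir et al. (2023).

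## 3 Notation and Preliminaries

On $\mathbb R^m$, $|\cdot|$ is the maximum norm. We write $W_x=W(x,\cdot)\in L^2(\pi)$ and $u=(x,y)$. Integrals in $u$ are against $\pi\otimes\pi$. The constants $c,C$ may change from line to line, and $\tilde O$ hides powers of $\log n$.

### 3.1 Assumptions

The graphon $W:\Omega^2\to[0,1]$ is symmetric and measurable, and $\rho_n\le1$ is known. Throughout, for fixed $\gamma\in(0,1]$ and $\delta_W>0$,
$$\Delta_n\ge n^\gamma,\qquad d_n\ge n^\gamma,\tag{$H_1$}$$
$$\delta_W\le W\le1-\delta_W.\tag{$H_2$}$$

Let $\mu_1,\mu_2,\dots$ be the distinct nonzero eigenvalues of $W$, with eigenprojections $\Pi_j$. Define
$$\xi_j(x,y)=\langle W_x,\Pi_jW_y\rangle,\qquad E_j=\xi_j/\mu_j^2.$$
Then $E_j$ is the kernel of $\Pi_j$, $W=\sum_j\mu_jE_j$ in $L^2$, and $\sum_j\mu_j^2\le1$. We call $\xi(u)=(\xi_j(u))_j$ the *profile* of $u$. By Cauchy–Schwarz,
$$\|\xi(u)\|_1\le1,\qquad\|\xi(x,y)-\xi(x',y')\|_1\le\|W_x-W_{x'}\|_2+\|W_y-W_{y'}\|_2.\tag{1}$$

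**Definition 3.1 (Pair dimension).** $\kappa$ is the infimum of the Hausdorff dimensions of Borel sets $X\subset\ell^1$ with $\mathbb P(\xi(\omega_1,\omega_2)\in X)=1$.

**Definition 3.2 (Almost every spectrum).** Let $0<\sigma\le\delta_W/2$. Draw $\theta_j$ independently and uniformly from $[\mu_j-\sigma\mu_j^2,\mu_j+\sigma\mu_j^2]$, and set
$$W_\theta=W+\sum_j(\theta_j-\mu_j)E_j.$$
A property holds for *almost every spectrum* if, for each such $\sigma$, it holds for $W_\theta$ with probability one.

By (1), $\|W_\theta-W\|_\infty\le\sigma$. Thus $W_\theta$ is a graphon with eigenvalues $\theta_j$, and almost surely it has the same eigenspaces as $W$.

Rates require one of two further assumptions.

**($H_3$)** There are $A_0,b>0$ and $\bar\kappa\ge0$ such that, for all $t\in(0,1)$, the set $\xi(\Omega^2)$ has a $t$-net of size at most $A_0t^{-\bar\kappa}$, and $\|\sum_{|\mu_j|<t}\mu_jE_j\|_2^2\le A_0t^b$.

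**($H_4$)** $\Omega=[0,1]^q$ and $W$ is real-analytic near $\Omega^2$. The law $\pi$ has a continuous density that is positive in the interior, and every ball of radius $r\le1$ centered in $\Omega$ has mass at least $cr^C$.

Every Hölder-by-parts graphon, the class considered by Chung et al., satisfies ($H_3$) by Proposition 6.1. Assumption ($H_4$) covers analytic kernels on cubes, on tori and, through polar coordinates, on spheres. Under ($H_4$), $\kappa$ is an integer (Lemma D.2).

### 3.2 Graph Neural Networks

Fix a window $K=\{k_0,\dots,k_1\}$ of $m$ consecutive lengths with $k_0\ge2$, and write
$$M(u)=(W^{(k)}(u))_{k\in K}.$$
The same vector for $W_\theta$ is $M_\theta$. In statements about finite graphs we assume that $k_0$ is even and $k_0\ge1+2/\gamma$. For dense graphs with $d_n\ge n^{2/3}$, one may take $k_0=4$.

**Algorithm 1 (Moment estimators).**

1. Hold out the pairs $\mathcal T=\{\{2t-1,2t\}:t\le n/2\}$. Let $B$ be the adjacency matrix $(a_{ij})$ with these entries set to zero, divided by $\Delta_n$.
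2. Draw independent $\lambda_i^0\sim\mathcal N(0,I_{d_n}/d_n)$. For $t=1,\dots,L:=\lceil k_1/2\rceil$, set $\lambda_i^t=\sum_jB_{ij}\lambda_j^{t-1}$.
3. Return $\hat q_{ij}=\big(n\langle\lambda_i^{\lceil k/2\rceil},\lambda_j^{\lfloor k/2\rfloor}\rangle\big)_{k\in K}$.

These embeddings are an invertible linear recombination of those of LG-GNN.

### 3.3 Link Prediction

The risk of a predictor $\hat p$ is
$$\mathcal R_n(W)=\binom n2^{-1}\sum_{i<j}\mathbb E\big(\hat p_{ij}/\rho_n-W(\omega_i,\omega_j)\big)^2.$$
In the *in-sample* setting, predictions are made on the training graph. In the *out-of-sample* setting, the trained decoder is applied to the output of Algorithm 1 on an independent graph of the same law, with fresh random inputs. Our upper bounds hold in both settings.

We say that a family of features *determines* $W$ if $W$ is almost everywhere equal to a Borel function of them.

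## 4 Main Results

### 4.1 Statistical Guarantees for Moment Estimation

Let $\eta_n=(\log n)^{k_1+1}\varepsilon_n$.

**Proposition 4.1.** For every graphon and all $n\ge n_0(K,\gamma)$, with probability at least $1-n^{-2}$,
$$\max_{i,j}|\hat q_{ij}-M(\omega_i,\omega_j)|\le\eta_n.$$

We do not rely on Proposition 4.1 of Chung et al., which states a width term of order $(nd_n)^{-1/2}$. That order is too small: for $\rho_n=d_n=1$, their second-moment estimator is a product of two nondegenerate Gaussians.

### 4.2 Edge Prediction Using a Fixed Number of Moments

The first theorem assumes neither smoothness nor finite rank.

**Theorem 4.2 (Identifiability).** If $m>\kappa$, then $M_\theta$ determines $W_\theta$ for almost every spectrum.

The idea is as follows. Suppose two different profiles have the same moments. They must differ in more than $m$ coordinates, because Vandermonde matrices are invertible. For the same reason, the eigenvalues attached to $m$ of these coordinates move the difference of the moments in all $m$ directions. A collision therefore has codimension $m$, and a set of dimension less than $m$ almost surely avoids it.

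The decoder is learned by least squares. Adding noise to its inputs makes it transfer to new graphs.

**Algorithm 2 (Edge prediction).** Let $\mathcal F$ be a finite class of functions $\mathbb R^m\to[0,1]$. Let all $U_e$ and $U'_{ij}$ be independent and uniform on $[-1,1]^m$. Compute
$$\hat f\in\arg\min_{f\in\mathcal F}\sum_{e\in\mathcal T}\big(\rho_nf(\hat q_e+3\eta_nU_e)-a_e\big)^2,\qquad\hat p_{ij}=\rho_n\hat f(\hat q_{ij}+\eta_nU'_{ij}).$$

The *histogram class* consists of functions with values in $\{0,1/n,\dots,1\}$ that vanish outside $[-1,2]^m$ and are constant on the cells of a grid of mesh $h_n=n^{-\gamma/(3m)}$ in that cube. The minimization is then cell by cell and takes polynomial time.

**Theorem 4.3 (Main Theorem).** Run Algorithms 1 and 2 with the histogram class.

(a) If $m>\kappa$, then $\mathcal R_n(W_\theta)\to0$ for almost every spectrum.

(b) Suppose ($H_3$) holds and $m>\bar\kappa$. There are $c,C>0$, depending only on $K,\gamma,A_0,b,\bar\kappa$, such that
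$$\mathbb E_\theta\,\mathcal R_n(W_\theta)\le Cn^{-c}\qquad\text{whenever }n^{-c}\le\sigma\le\delta_W/2.$$

The constants in (b) involve neither the rank, nor the smallest eigenvalue, nor any spectral gap. For $\alpha$-Hölder-by-parts graphons on $[0,1]^q$, the theorem uses $\lfloor2q/\alpha\rfloor+1$ inner products and depth $q/\alpha+1/\gamma+O(1)$. We have not optimized the exponent $c$.

### 4.3 Optimal Rates and Ranking

The *network class of size $S$* consists of ReLU networks with at most $S$ units, of fan-in two, with weights and biases in $\{-1,0,1\}$. Inputs are clipped to $[-1,2]^m$. Inputs and outputs are written in binary with $\lceil\log_2n\rceil$ fractional digits, and outputs are clipped to $[0,1]$.

**Theorem 4.4.** Assume ($H_4$). For almost every spectrum the following hold, with constants depending on $W_\theta$.

(a) If $m>\kappa$, Algorithm 2 with the network class of size $(\log n)^{C(q,m)}$ satisfies
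$$\mathcal R_n(W_\theta)=\tilde O\big(\varepsilon_n^{\min(m-\kappa,\,2)}\big).$$

(b) If $\kappa\ge1$, every estimator, GNN or not, has $\mathcal R_n(W_\theta)\ge c/\Delta_n$ for large $n$.

(c) If $m>2\kappa$, then $W_\theta=f(M_\theta)$ everywhere, with $f$ continuous. Let $\hat p_{ij}$ be the mean of $a_e$ over the $e\in\mathcal T$ with $|\hat q_e-\hat q_{ij}|\le1/\log n$. Then
$$\max_{i<j}|\hat p_{ij}/\rho_n-W_\theta(\omega_i,\omega_j)|\to0\quad\text{in probability}.$$

Part (a) is a statistical statement: the network is small, but we do not give a polynomial-time method for fitting it. Part (c) implies that, with high probability, all pairs of candidate edges whose values of $W_\theta$ differ by a fixed margin are ranked correctly.

## 5 Performance with Too Few Moments

If $W=\sum_{k\in K}\beta_kW^{(k)}$, then every $\mu_j$ solves $\sum_k\beta_k\mu^{k-1}=1$. A linear decoder therefore needs $k_1>m_W$. For arbitrary decoders, the obstruction is the pair dimension.

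**Theorem 5.1.** Assume ($H_4$). For almost every spectrum:

(a) If $m<\kappa$, then $M_\theta$ does not determine $W_\theta$.

(b) If $6m<\kappa$, then even $M_\theta(x,y)$, $M_\theta(x,x)$ and $M_\theta(y,y)$ together do not determine $W_\theta(x,y)$.

Inner products of $L$ layers reach only lengths up to $2L$. Taking $K=\{2,\dots,2L\}$ shows that depth of order $\kappa$ is necessary for decoding from moments, even if closed walks are also used.

The next result shows that none of the thresholds $\kappa+1$, $\kappa+2$ and $2\kappa+1$ can be lowered in general.

**Theorem 5.2.** Let $\pi$ be uniform on $[0,1]^q$ and let $2q\le m\le4q$. There is a nonempty $C^1$-open set of analytic graphons, all with $\kappa=2q$, on which the following hold.

(a) No continuous $f$ satisfies $W=f(M)$. If $m=\kappa$, then $M$ does not determine $W$.

(b) Suppose $d_n\le\Delta_n/(\log n)^{2k_1+2}$. Every predictor $\hat p_{ij}=\rho_nf_n(\hat q_{ij})$, where $f_n$ may be random but is independent of the test graph and its inputs, satisfies
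$$\mathcal R_n(W)\ge c\,\varepsilon_n^{\,m-\kappa}\quad\text{for large }n.$$

If $W$ lies in this set, so does every $W_\theta$ once $\sigma$ is small. These failures are therefore not caused by an exceptional spectrum.

A Lipschitz graphon on $[0,1]^q$ is equivalent to a $(1/q)$-Hölder graphon on $[0,1]$ (Janson and Olhede, 2021, Theorem 2.1). So when $1/\alpha$ is an integer, $2/\alpha+1$ is exactly the number of moments that the class of $\alpha$-Hölder graphons on $[0,1]$ requires for almost every spectrum.

## 6 Identifiability in Common Random Graph Models

**Proposition 6.1.** We always have $\kappa\le m_W$. Moreover, ($H_3$) holds, and hence $\kappa\le\bar\kappa$, in the following cases.

| Model | $\bar\kappa$ | Sufficient $m$ |
|---|---|---|
| Stochastic block model, any number of blocks | $0$ | $1$ |
| Lipschitz function of the angle between uniform points on any sphere | $1$ | $2$ |
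| Step function of that angle | $2$ | $3$ |
| $\alpha$-Hölder by parts on $[0,1]^q$, $\alpha\le1$ | $2q/\alpha$ | $\lfloor2q/\alpha\rfloor+1$ |

In particular, the block model in Example 6.2 of Chung et al., which $W^{(2)}$ does not determine, has an exceptional spectrum. The last proposition describes what remains true with no perturbation at all.

**Proposition 6.2.**

(a) For every $K$, there is a stochastic block model that $M$ does not determine.

(b) For every graphon satisfying ($H_4$) and every admissible $k_0$, there is a finite $m$ for which the predictor of Theorem 4.4(a) has risk $\tilde O(\varepsilon_n^2)$.

(c) For every graphon, every $m>\kappa$ and almost every $\beta\in[0,1/2]^m$, the $m$ Katz scores $\sum_{k\ge k_0}\beta_a^kW^{(k)}$, $a\in[m]$, determine $W$.

## References

Amir, T., Gortler, S., Avni, I., Ravina, R., and Dym, N. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

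Barański, K., Gutman, Y., and Śpiewak, A. A probabilistic Takens theorem. *Nonlinearity*, 2020.

Chamberlain, B. P., et al. Graph neural networks for link prediction with subgraph sketching. *ICLR*, 2023.

Chung, A., Saberi, A., and Austern, M. Statistical guarantees for link prediction using graph neural networks. arXiv:2402.02692, 2024.

Dong, K., Guo, Z., and Chawla, N. V. Pure message passing can estimate common neighbor for link prediction. *NeurIPS*, 2024.

Gao, C., Lu, Y., and Zhou, H. H. Rate-optimal graphon estimation. *Annals of Statistics*, 2015.

Janson, S. and Olhede, S. Can smooth graphons in several dimensions be represented by smooth graphons on $[0,1]$? arXiv:2101.07587, 2021.

Katz, L. A new status index derived from sociometric analysis. *Psychometrika*, 1953.

Keriven, N., Bietti, A., and Vaiter, S. On the universality of graph neural networks on large random graphs. *NeurIPS*, 2021.

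Renegar, J. On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation*, 1992.

Rubin-Delanchy, P. Manifold structure in graph embeddings. *NeurIPS*, 2020.

Sarkar, P., Chakrabarti, D., and Moore, A. W. Theoretical justification of popular link prediction heuristics. *COLT*, 2010.

Sauer, T., Yorke, J. A., and Casdagli, M. Embedology. *Journal of Statistical Physics*, 1991.

Schroer, C. G., Sauer, T., Ott, E., and Yorke, J. A. Predicting chaos most of the time from embeddings with self-intersections. *Physical Review Letters*, 1998.

Sogan, R. B. and Rebafka, T. Beyond degree: rooted motif signatures for latent position identifiability in graphon models. arXiv:2607.01358, 2026.

Sontag, E. D. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 2002.

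Takens, F. Detecting strange attractors in turbulence. *Lecture Notes in Mathematics* 898, 1981.

Xu, J. Rates of convergence of spectral methods for graphon estimation. *ICML*, 2018.

Yomdin, Y. and Comte, G. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, 2004.

Zhang, M. and Chen, Y. Link prediction based on graph neural networks. *NeurIPS*, 2018.

## A Proof of Proposition 4.1

In the appendices we drop the subscript $n$ from $\rho,\Delta,d,\eta$. Fix $i,j$, possibly equal, and $k_0\le k\le2L$. The bounds for this pair hold conditionally on $\omega_i,\omega_j$. Let $Q=\mathbb E[B\mid\omega]$ and $N=B-Q$. Given $\omega$, the entries of $N$ are centered and independent up to symmetry, with $\mathbb E|N_{ab}|^l\le\rho\Delta^{-l}$ for $l\ge2$. Also $0\le Q_{ab}\le1/n$.

**Step 1: edge noise.** Expand $B^k=(Q+N)^k$, and let $Y$ be a word with $s\ge1$ letters $N$. For even $p$, write $\mathbb E[Y_{ij}^p\mid\omega]$ as a sum over $p$-tuples of walks from $i$ to $j$. A tuple contributes only if each pair used by an $N$-step is so used at least twice. It then has $r\le ps/2$ distinct such pairs, and contributes at most $\rho^r\Delta^{-ps}n^{-p(k-s)}$.

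Consider the graph on the visited vertices whose edges are these $r$ pairs. The $Q$-steps cut each walk into $k-s+1$ connected pieces, the first containing $i$ and the last containing $j$. So at most $p(k-s-1)_+$ components avoid $\{i,j\}$, and there are at most $r+p(k-s-1)_+$ vertices outside $\{i,j\}$.

There are at most $(pk+2)^{pk}$ patterns of coincidences among the vertices. If $s<k$, each pattern contributes at most $\Delta^{r-ps}n^{-p}\le n^{-p}\Delta^{-p/2}$. If $s=k$, it contributes at most $\Delta^{-pk/2}\le n^{-p}\Delta^{-p/2}$, because $\Delta^{(k-1)/2}\ge n$. Hence
$$\|nY_{ij}\|_{L^p}\le(pk+2)^k\Delta^{-1/2}.$$
Taking $p=2\lceil5\log n\rceil$ gives $|nY_{ij}|\le C(\log n)^k\Delta^{-1/2}$ with probability at least $1-n^{-10}$.

**Step 2: latent features.** Only an $O(1/n)$ fraction of the walks have an intermediate vertex that repeats another vertex, or use a held-out pair. So $n(Q^k)_{ij}$ has conditional mean $W^{(k)}(\omega_i,\omega_j)+O(1/n)$. Changing one other latent feature changes it by $O(1/n)$. McDiarmid's inequality and Step 1 give, with probability $1-O(n^{-10})$,
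$$|n(B^k)_{ij}-W^{(k)}(\omega_i,\omega_j)|\le C(\log n)^k\Delta^{-1/2}.\tag{2}$$

**Step 3: random inputs.** Given the graph, $n\langle\lambda_i^a,\lambda_j^b\rangle$ is an average of $d$ independent products of two centered Gaussians. Their covariance is $n(B^{a+b})_{ij}$. For $k_0/2\le a,b\le L$, their variances $n(B^{2a})_{ii}$ and $n(B^{2b})_{jj}$ are at most $2$ by (2). Bernstein's inequality bounds the deviation by $C\sqrt{\log n/d}$ with probability at least $1-n^{-10}$. A union bound finishes the proof. ∎

## B Proof of Theorem 4.2

We write $\partial_S$ for the Jacobian matrix in the variables $(\theta_j)_{j\in S}$, where $|S|=m$.

**Lemma B.1.** Let $F$ map a box in $[-2,2]^m$ to $\mathbb R^m$, with first and second derivatives bounded by $B_0$. For $\delta\le1$,
$$\mathrm{Leb}\{|F|\le\epsilon,\ |\det DF|\ge\delta\}\le C(m,B_0)\,\delta^{-2m}\epsilon^m.$$

*Proof.* Where $|\det DF|\ge\delta$, the least singular value of $DF$ is at least $c\delta$. Cut the box into $C\delta^{-m}$ boxes of side at most $c'\delta$, with $c'$ small. On any of them that contains such a point, $|F(a)-F(a')|\ge c''\delta|a-a'|$. There the set $\{|F|\le\epsilon\}$ has diameter at most $C\epsilon/\delta$. ∎

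**Lemma B.2.** Let $\theta$ have independent coordinates, uniform on intervals in $[-2,2]$. Let $T$ be a metric space of zero $m$-dimensional Hausdorff measure, and fix $S$. Suppose $F(\theta,t)\in\mathbb R^m$ has bounded first and second derivatives in $\theta_S$, and $F$ and $\partial_SF$ are Lipschitz in $t$, uniformly in $\theta$. Then almost surely no $t$ has $F(\theta,t)=0$ and $\det\partial_SF(\theta,t)\ne0$.

*Proof.* Fix $\delta>0$. Cover $T$ by balls with centers $t_l$ and radii $r_l$, with $\sum_lr_l^m$ arbitrarily small. A zero in the $l$th ball with $|\det\partial_SF|\ge\delta$ forces $|F(\theta,t_l)|\le Cr_l$ and $|\det\partial_SF(\theta,t_l)|\ge\delta/2$. Condition on the coordinates outside $S$. By Lemma B.1, this event has probability at most $C_\delta r_l^m$. Sum over $l$, and then let $\delta\downarrow0$ along a sequence. ∎

For $\nu\in\ell^1$, define
$$G(\theta,\nu)=\Big(\sum_j\theta_j^k\mu_j^{-2}\nu_j\Big)_{k\in K}.$$
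We have $|\mu_j|/2\le|\theta_j|\le\min(1,2|\mu_j|)$, so $|G(\theta,\nu)|\le4\|\nu\|_1$. By the spectral theorem, $M_\theta(u)=G(\theta,\xi(u))$ almost everywhere. The identity holds everywhere if $k_0\ge3$ or under ($H_4$).

**Lemma B.3.** Suppose the $\theta_j$ are distinct, $\nu\ne0$ and $G(\theta,\nu)=0$. Then $\det\partial_SG(\theta,\nu)\ne0$ for some $S$.

*Proof.* Any $m$ or fewer of the vectors $(\theta_j^k)_{k\in K}$ are linearly independent. So $\nu$ has more than $m$ nonzero coordinates. For any set $S$ of $m$ of them,
$$|\det\partial_SG|=\prod_{k\in K}k\;\prod_{j\in S}\frac{|\nu_j||\theta_j|^{k_0-1}}{\mu_j^2}\prod_{j<l\in S}|\theta_j-\theta_l|>0.\qquad∎\tag{3}$$

*Proof of Theorem 4.2.* By inner regularity, there is a $\sigma$-compact subset $X$ of the unit ball of $\ell^1$ that carries the law of the profile and has dimension less than $m$.

Fix $t_0\in X$, and apply Lemma B.2 to $F(\theta,t)=G(\theta,t-t_0)$ for each of the countably many sets $S$. The $\theta_j$ are almost surely distinct. By Lemma B.3, almost surely no $t\in X\setminus\{t_0\}$ has $G(\theta,t)=G(\theta,t_0)$.

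The set of $(\theta,t_0)$ for which such a $t$ exists is $\sigma$-compact, hence measurable. By Fubini's theorem, for almost every $\theta$ the map $G(\theta,\cdot)$ is injective on a Borel set of full measure. Its inverse there is Borel, by the Lusin–Souslin theorem. So $M_\theta$ determines $\xi$. Finally, $\xi$ determines $W_\theta$, since $W_\theta=\sum_j\theta_j\mu_j^{-2}\xi_j$ in $L^2$. ∎

## C Proof of Theorem 4.3

### C.1 An Oracle Inequality

Define
$$\mathcal A(f)=\int\sup_{|z|\le4\eta}\big(f(M(u)+z)-W(u)\big)^2du.$$

**Lemma C.1.** For every graphon, Algorithm 2 satisfies, with $C=C(K,\gamma)$,
$$\mathcal R_n(W)\le C\min_{f\in\mathcal F}\mathcal A(f)+C\log(n|\mathcal F|)/\Delta.$$

*Proof.* Let $t=\log(n|\mathcal F|)$. The loss is at most $1$, so events of probability $O(1/n)$ may be discarded. In particular, we assume the conclusion of Proposition 4.1 for the training and test graphs.

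Condition on $\omega$ and $\hat q$. The pairs $(a_e,U_e)$, $e\in\mathcal T$, remain independent. Let $u_e$ be the latent pair of $e$, and put
$$\delta_e=f(\hat q_e+3\eta U_e)-W(u_e),\qquad\ell_e=\rho\delta_e^2-2\delta_e(a_e-\rho W(u_e)).$$
Then $\hat f$ minimizes $\sum_e\ell_e$. Moreover $|\ell_e|\le3$, $\mathbb E\ell_e=\rho\,\mathbb E\delta_e^2$ and $\mathbb E\ell_e^2\le5\,\mathbb E\ell_e$. By Bernstein's inequality and a union bound, $\sum_e\ell_e$ is within $\frac12\sum_e\mathbb E\ell_e+Ct$ of its mean for all $f$. Writing $\hat R(f)=|\mathcal T|^{-1}\sum_e\mathbb E\delta_e^2$, we obtain
$$\hat R(\hat f)\le3\min_f\hat R(f)+Ct/\Delta.\tag{4}$$
For fixed $f$, each term of $\hat R(f)$ is at most the integrand of $\mathcal A(f)$ at $u_e$. So the expectation of the right side of (4) is at most $3\min_f\mathcal A(f)+Ct/\Delta$.

Now let $r_f(u)=\mathbb E_U(f(M(u)+2\eta U)-W(u))^2$. If $|\hat q-M(u)|\le\eta$, then
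$$\hat q+[-\eta,\eta]^m\subset M(u)+[-2\eta,2\eta]^m\subset\hat q+[-3\eta,3\eta]^m.$$
Hence the test loss at a pair, averaged over $U'$, is at most $2^mr_{\hat f}$. Also the average of $r_{\hat f}$ over $\mathcal T$ is at most $(3/2)^m\hat R(\hat f)$.

The pairs of a complete graph split into at most $n$ matchings of size $\lfloor n/2\rfloor$. Within a matching, the latent pairs are independent. By Chernoff's bound, for all $f$, the average of $r_f$ over $\mathcal T$ and over each test matching lies between $\frac12\int r_f-Ct/n$ and $2\int r_f+Ct/n$. So the test loss is at most $C\hat R(\hat f)+Ct/n$, and (4) applies. ∎

For the histogram class, $\log(n|\mathcal F|)/\Delta\le Cn^{-\gamma/2}$, and $\eta\le h_n$ for large $n$.

*Proof of Theorem 4.3(a).* By Theorem 4.2, $W_\theta=f(M_\theta)$. Approximate $f$, in $L^2$ of the law of $M_\theta$, by a continuous $[0,1]$-valued function. Histograms approximate that function uniformly, and $\eta\to0$. Hence $\min_{\mathcal F}\mathcal A\to0$, and Lemma C.1 applies. ∎

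### C.2 A Uniform Bound on Collisions

Here $k_0\ge4$. Let $\tau\le\sigma$ be smaller than a constant depending on $K$. Let $\mathcal G$ be the event that $|\theta_j-\theta_l|\ge\tau^2\mu_j^4\mu_l^4$ for all $j\ne l$. Since $\theta_j$ has density $1/(2\sigma\mu_j^2)$,
$$\mathbb P(\mathcal G^c)\le\sum_{j,l}\tau^2\mu_j^2\mu_l^4/\sigma\le\tau.$$
Call an index $j$ *$a$-large* for $\nu$ if $|\mu_j|\ge\tau^a$ and $|\nu_j|\ge\tau^a$.

**Lemma C.2.** Suppose $\|\nu\|_1\le2$ and $\nu$ has a $5$-large index. Then for all $\epsilon>0$,
$$\mathbb P(\mathcal G,\ |G(\theta,\nu)|\le\epsilon)\le\tau^{-C(K)}\epsilon^m.$$

*Proof.* Fix $\theta\in\mathcal G$, and let $S$ consist of $s$ indices that are $a$-large, with $1\le s<m$. Consider the matrix $(\theta_j^k\mu_j^{-2})$ over $j\in S$ and the first $s$ lengths in $K$. Its entries are at most $4$, and its determinant is at least a fixed power of $\tau$, in absolute value. So the contribution of $S$ to $G$ has norm at least $2\tau^{a'}$, for some $a'=a'(a,K)\ge a$.

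Suppose $|G|\le\tau^{a'}$. Since $|\theta_j^k\mu_j^{-2}|\le8|\mu_j|$, we get
$$8\sum_{j\notin S}|\mu_j\nu_j|\ge\tau^{a'}.$$
Put $t=\tau^{a'+1}$. Indices with $|\mu_j|<t$ contribute at most $2t$ to this sum. There are at most $t^{-2}$ others, and those with $|\nu_j|<t^3$ contribute at most $t$. As $24t<\tau^{a'}$, some index outside $S$ is $(3a'+3)$-large.

Iterating gives an exponent $a^*=a^*(K)$ with the following property. If $|G(\theta,\nu)|\le\tau^{a^*}$ for some $\theta\in\mathcal G$, then $\nu$ has a set $S$ of $m$ indices that are $a^*$-large.

The lemma is trivial if $\epsilon>\tau^{a^*}$ or if the event is empty. Otherwise fix such an $S$, noting that being large does not depend on $\theta$. By (3), $|\det\partial_SG|\ge\tau^C$ throughout $\mathcal G$. The density of $\theta_S$ is at most $\tau^{-C}$. The first two derivatives of $G$ in $\theta_S$ are at most $C(K)$, because $k_0\ge4$. Apply Lemma B.1 conditionally on the other coordinates. ∎

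*Proof of Theorem 4.3(b).* Put $h=9h_n$ and $\tau=h^{c_1}$, with $c_1$ small. Let $V=\sum_{|\mu_j|\ge\tau}\theta_jE_j$. By ($H_3$), $\|W_\theta-V\|_2^2\le4A_0\tau^b$.

Call $u$ *bad* if some $v$ has $|M_\theta(u)-M_\theta(v)|\le h$ and $|V(u)-V(v)|\ge\tau$. The sum defining $V$ has at most $\tau^{-2}$ terms, each with $|\theta_j|/\mu_j^2\le2/\tau$. So one of its indices has $|\xi_j(u)-\xi_j(v)|\ge\tau^4/2$.

Fix an $h$-net of $\xi(\Omega^2)$, and let $t$ be a net point within $h$ of $\xi(v)$. Then $\xi(u)-t$ has a $5$-large index, and $|G(\theta,\xi(u)-t)|\le5h$. By Lemma C.2, for every $u$ and large $n$,
$$\mathbb P(u\text{ is bad})\le\tau+A_0h^{-\bar\kappa}\tau^{-C}(5h)^m\le C\tau,$$
provided $c_1$ is small in terms of $m-\bar\kappa$ and $K$.

Define a histogram $f$ as follows. For each cell within distance $4\eta$ of some $M_\theta(v)$, choose one such $v$ and use the value $V(v)$, clipped to $[0,1]$ and rounded. If $u$ is not bad and $|z|\le4\eta$, then
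$$|f(M_\theta(u)+z)-W_\theta(u)|\le\tau+|V(u)-W_\theta(u)|+1/n.$$
Thus $\mathbb E_\theta\min_{\mathcal F}\mathcal A\le C(\tau+\tau^b)$. Choose $c$ so small that $\tau+\tau^b\le n^{-c}$ for large $n$. This also ensures $\tau\le\sigma$. Lemma C.1 completes the proof. ∎

## D Proof of Theorem 4.4

### D.1 Structure of Analytic Graphons

**Lemma D.1.** Under ($H_4$), the $E_j$ extend holomorphically to a complex neighborhood of $\Omega^2$ on which $\sum_j|\mu_j|\sup|E_j|<\infty$.

*Proof.* Let $\mathcal E_R$ be the product of $q$ Bernstein ellipses of parameter $R>1$ around $[0,1]$. Choose $R$ so that $W$ is holomorphic and bounded on $\mathcal E_R^2$. Chebyshev truncation at degree $N$ in each coordinate of $x$ approximates $W$ within $Ce^{-cN}$ by a kernel of rank at most $(N+1)^q$. So the $i$th eigenvalue, counted with multiplicity, is $O(\exp(-ci^{1/q}))$.

A unit eigenfunction $\phi(x)=\mu^{-1}\langle W_x,\phi\rangle$ is bounded by $C/|\mu|$ on $\mathcal E_R$. Its truncation $p$ at a degree $N=O(1+\log(1/|\mu|))$ is therefore within $C$ of $\phi$ on $\mathcal E_{\sqrt R}$. In particular $\|p\|_{L^2(\pi)}\le C$.

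By Markov's inequality for polynomials, $|p|\ge\frac12\sup_\Omega|p|$ on the part of $\Omega$ in some ball of radius $c/N^2$. The mass condition in ($H_4$) gives $\sup_\Omega|p|\le CN^C$. Bernstein's growth inequality then gives $\sup_{\mathcal E_{R'}}|p|\le CN^C(R')^{qN}$.

For $R'$ close to $1$, it follows that $|\phi|\le C|\mu|^{-1/4}$ on $\mathcal E_{R'}$. The sum in the lemma is thus at most $C\sum|\mu|^{1/2}$, taken with multiplicity, which is finite. ∎

It follows that $W_\theta=\sum_j\theta_jE_j$ everywhere, that $W_\theta$ is analytic, and that $\|W_\theta-W\|_{C^1}\le C\sigma$. Set
$$g_j(u,v)=\mu_j(E_j(u)-E_j(v)),\qquad D(u,v)=\sum_j|g_j(u,v)|.$$
The maps $W_\theta$, $M_\theta$ and $\xi$ are Lipschitz for the pseudometric $D$, uniformly in $\theta$.

**Lemma D.2.** Under ($H_4$):

(i) There are $J$ and $C$ with $D\le C\sum_{j\le J}|g_j|$ on $\Omega^4$.

(ii) $\kappa=\max_u\dim\mathrm{span}\{\nabla E_j(u)\}_j$. For $h\le r$, every subset of a $D$-ball of radius $r$ has an $h$-net of size at most $C(r/h)^\kappa$.

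*Proof.* (i) Let $c_0$ be the Banach space of real sequences tending to zero. For $a\in c_0$, the function $g_a=\sum_ja_jg_j$ is analytic by Lemma D.1.

Fix $p\in\Omega^4$. The ring of analytic germs at $p$ is Noetherian. So finitely many functions $g_{a^1},\dots,g_{a^r}$ generate the ideal generated by all the $g_a$. Consequently $c_0$ is the union of the closed, convex, symmetric sets
$$\Big\{a:\ |g_a|\le N\sum_l|g_{a^l}|\text{ on }\Omega^4\cap B(p,1/N)\Big\},\qquad N\in\mathbb N.$$
By Baire's theorem, one of them contains a ball about $0$. Taking the supremum over that ball gives, near $p$,
$$D\le C\sum_l|g_{a^l}|\le C\sum_j\Big(\sum_l|a_j^l|\Big)|g_j|.$$
Choose $J$ with $C\sum_l|a_j^l|\le1/2$ for $j>J$, and absorb the tail into the left side. Compactness of $\Omega^4$ gives (i).

(ii) Let $\kappa^*$ be the maximal rank. By (i), $D$ is equivalent to the Euclidean distance on $(E_1,\dots,E_J)(\Omega^2)$. This is a compact subanalytic set of dimension at most $\kappa^*$. The intersection of such a set with any ball of radius $r$ is covered by $C(r/h)^{\kappa^*}$ balls of radius $h\le r$ (Yomdin and Comte, 2004, Chapter 5). This gives the nets, and $\kappa\le\kappa^*$.

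Conversely, some $\kappa^*$ coordinates of $\xi$ form a submersion near an interior point. Any set that carries the profile therefore projects onto a non-null subset of $\mathbb R^{\kappa^*}$. So $\kappa\ge\kappa^*$. ∎

### D.2 Stability of the Decoder

Let $w_h(u)=\sup\{D(u,v):|M_\theta(u)-M_\theta(v)|\le h\}$.

**Lemma D.3.** If $m>\kappa$, then almost surely, for all $h\le1/2$,
$$\int w_h(u)^2du\le C_\theta\,h^{\min(m-\kappa,2)}\log^3(1/h).$$

*Proof.* Let $\Theta$ be a set of spectra that is compact in the product topology and on which the coordinates are distinct. By inner regularity, its probability can be taken arbitrarily close to $1$.

By Lemma D.2(i), the normalized differences $(g_j(u,v)/D(u,v))_j$ lie in
$$\mathcal V=\Big\{\nu:\ \|\nu\|_1\le1,\ \sum_{j\le J}|\nu_j|\ge1/C\Big\}.$$
This set is compact in the product topology and does not contain $0$. The map $H(\theta,\nu)=G(\theta,(\mu_j\nu_j)_j)$ is continuous on $\Theta\times\mathcal V$, since its $j$th coefficient is at most $4|\mu_j|$.

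By Lemma B.3, the increasing open sets
$$\{|H|>1/N\}\cup\bigcup_{S\subset[N]}\{|\det\partial_SH|>1/N\}$$
cover $\Theta\times\mathcal V$, so one of them does. Lemma B.1 now gives
$$\mathbb P\big(\theta\in\Theta,\ |M_\theta(u)-M_\theta(v)|\le\epsilon\big)\le C\big(\epsilon/D(u,v)\big)^m.\tag{5}$$

Fix $u$ and $r\ge h$. Apply (5) with $\epsilon=Ch$ to an $h$-net of the shell $\{v:r\le D(u,v)\le2r\}$. The probability that $\theta\in\Theta$ and the shell contains a $v$ with $|M_\theta(u)-M_\theta(v)|\le h$ is at most $C(h/r)^{m-\kappa}$. Summing over $r=h,2h,4h,\dots$ up to the diameter,
$$\mathbb E[w_h(u)^2\mathbf 1_\Theta]\le h^2+C\sum_rr^2(h/r)^{m-\kappa}\le Ch^{\min(m-\kappa,2)}\log(1/h).$$
Integrate in $u$, and apply Markov's inequality and the Borel–Cantelli lemma along $h=2^{-l}$. Monotonicity in $h$ covers the remaining values. ∎

### D.3 Conclusion of the Proof

**(a)** Approximate $M_\theta$ and $W_\theta$ within $1/n$ by polynomials $\tilde M$ and $\tilde W$ of degree $O(\log n)$, with rational coefficients of $O(\log n)$ bits. Fix a rational $\eta'\in[5\eta,6\eta]$ of $O(\log n)$ bits. Given a rounded input $z$, let $f$ return, to accuracy $O(1/n)$,
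$$\min\{\tilde W(v):v\in\Omega^2,\ |\tilde M(v)-z|\le\eta'\},$$
or $0$ if this set is empty.

Binary search reduces this to $O(\log n)$ feasibility problems for polynomial inequalities in $2q$ variables. For a fixed number of variables, feasibility is decidable in time polynomial in the degrees, the number of inequalities and the bit length (Renegar, 1992). So $f$ has a Boolean circuit of size $(\log n)^{C(q,m)}$ for large $n$. A NOR gate is the single unit $\mathrm{ReLU}(1-a-b)$, so $f$ belongs to the network class. The logarithm of the cardinality of that class is polylogarithmic in $n$.

If the input is within $4\eta$ of $M_\theta(u)$, then $u$ is feasible. Every feasible $v$ satisfies $|M_\theta(u)-M_\theta(v)|\le11\eta$. Hence
$$\mathcal A(f)\le C\int w_{11\eta}^2+Cn^{-2}.$$
Lemmas C.1 and D.3 give (a).

**(b)** Since $W_\theta$ is not constant, there are a unit vector $e$ and an interior ball of points $x$ on which $\|\partial_eW_\theta(x,\cdot)\|_2\ge c$. Let $r=\Delta^{-1/2}$. Fix a vertex $i$ of the graph on which predictions are made, and condition on the other latent features.

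The laws of the data under $\omega_i=x$ and $\omega_i=x+re$ have Kullback–Leibler divergence at most $C\Delta r^2=C$. By Le Cam's two-point bound, the two expected losses in row $i$ add up to at least
$$c\sum_{j\ne i}\big(W_\theta(x,\omega_j)-W_\theta(x+re,\omega_j)\big)^2.$$
This has mean at least $cnr^2$. Integrate over $x$, using that the density of $\pi$ is bounded below near the ball, and sum over $i$.

**(c)** Let $X=\xi(\Omega^2)$. By Lemma D.2, $X\times X$ has dimension at most $2\kappa<m$. Apply Lemmas B.2 and B.3 to $G(\theta,t-t')$ on $X\times X$. Almost surely, $M_\theta(u)=M_\theta(v)$ implies $\xi(u)=\xi(v)$, and hence $W_\theta(u)=W_\theta(v)$. By compactness, $W_\theta=f(M_\theta)$ with $f$ uniformly continuous.

By Proposition 4.1, every $e$ in the averaging window of $\{i,j\}$ has $W_\theta(u_e)=W_\theta(\omega_i,\omega_j)+o(1)$, uniformly. The window contains all $e\in\mathcal T$ with $u_e$ within $c/\log n$ of $(\omega_i,\omega_j)$. By ($H_4$), with high probability every window therefore contains at least $n/(\log n)^C$ pairs. Given $\omega$ and $\hat q$, their labels are independent. Chernoff's bound, ($H_1$) and a union bound finish the proof. ∎

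## E Proofs of Theorems 5.1 and 5.2

### E.1 Proof of Theorem 5.1

Each feature has the form $\sum_j\theta_j^kF_j(u)$, where $k\ge2$ and $F_j(x,y)$ is $E_j(x,y)$, $E_j(x,x)$ or $E_j(y,y)$. These formulas, and $W_\theta=\sum_j\theta_jE_j$, make sense whenever $\sup_j|\theta_j/\mu_j|<\infty$. By Lemma D.1, every minor of their Jacobian in $u$ is an absolutely convergent sum of monomials in $\theta$ of bounded degree. Its coefficients are analytic in $u$.

We use two observations.

First, suppose a minor at $u_0$ is nonzero for some finitely supported $\theta$. Then it is almost surely nonzero under Definition 3.2. To see this, choose a monomial of maximal degree with nonzero coefficient, and condition on all variables not appearing in it. That coefficient is unchanged, so what remains is a nonzero polynomial in finitely many variables.

Second, suppose $W_\theta$ and $r$ features have independent gradients at an interior point. Then these features do not determine $W_\theta$ near that point. Indeed, the graph of a Borel function is null in $\mathbb R^{r+1}$, and its preimage under a submersion is null.

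**(a)** By Lemma D.2, there are an interior point $u_0$ and $m+1$ indices with independent $\nabla E_j(u_0)$. Give these indices distinct positive values $\theta_j$, and set the others to zero. The generalized Vandermonde matrix $(\theta_j^k)$, $k\in\{1\}\cup K$, is invertible. So $W_\theta$ and the $m$ moments have independent gradients, and the two observations apply.

**(b)** Let $r\le3m$ be the largest rank of the Jacobian of the features, over all $(\theta,u)$. Choose an $r\times r$ minor and a monomial in it whose coefficient is not identically zero. This monomial involves a set $S$ of at most $r$ variables.

By analyticity, there is an interior point $u_0$ at which this coefficient is nonzero and the $\nabla E_j(u_0)$ span $\kappa$ dimensions. For some $\theta^0$ supported on $S$, the $r$ chosen features have independent gradients at $u_0$. Let $\mathcal S$ be their span.

We claim that, for some finitely supported $\theta$, the gradients of $W_\theta$ and of these $r$ features are independent. This is clear if $\nabla W_{\theta^0}(u_0)\notin\mathcal S$. Otherwise, since $\kappa>2r$, some $j\notin S$ has $\nabla E_j(u_0)\notin\mathcal S$. Change $\theta_j$ from $0$ to $t$. The gradient of $W_\theta$ moves by $t\nabla E_j(u_0)$, while those of the features move by $O(t^2)$. This proves the claim for small $t\ne0$.

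By the first observation, the same independence holds almost surely. Since $r$ is maximal, the constant rank theorem makes all $3m$ features functions of the chosen $r$ near $u_0$. The second observation finishes the proof. ∎

### E.2 Proof of Theorem 5.2

**Step 1: a stable collision.** We construct a smooth graphon and interior points $u_0=(x,y)$ and $v_0=(x',y')$ with three properties.

1. $M(u_0)=M(v_0)$ and $W(u_0)\ne W(v_0)$.
2. The derivatives of $M$ at $u_0$ and at $v_0$ have rank $2q$, and their ranges together span $\mathbb R^m$.
3. The $2L$ functions $W^{(a)}(x,\cdot),W^{(a)}(y,\cdot)$, $1\le a\le L$, are linearly independent, and likewise at $v_0$.

Fix $J\ge\max(2L,m+1)$, distinct positive numbers $\mu_1,\dots,\mu_J$, and four distinct interior points $x,y,x',y'$. Let $W=\frac12+t\sum_j\mu_j\phi_j\otimes\phi_j$, where the $\phi_j$ are smooth, orthonormal and of mean zero, and $t>0$ is small.

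The values and gradients of the $\phi_j$ at the four points can be prescribed freely. To do so, take mean-zero functions $\chi_j$ with these data and with small support and norm. Let $\Gamma$ be their Gram matrix. Take orthonormal mean-zero functions $e_l$ supported elsewhere, and set $\phi_j=\chi_j+\sum_l((I-\Gamma)^{1/2})_{jl}e_l$.

Choose $\beta$ with $\sum_j\mu_j^k\beta_j=0$ for $k\in K$ and $\sum_j\mu_j\beta_j\ne0$. Prescribe
$$\phi_j(y)=\phi_j(y')=1,\qquad\phi_j(x)=\alpha_j,\qquad\phi_j(x')=\alpha_j+\beta_j.$$
This gives property 1.

The $2L$ vectors $(\mu_j^a\alpha_j)_j$ and $(\mu_j^a)_j$ are independent when $\alpha$ is the indicator of $[L]$. So for generic $\alpha$, property 3 holds and all $\alpha_j$ and $\alpha_j+\beta_j$ are nonzero. The matrix $(\mu_j^k)_{k\in K,\,j\le J}$ has rank $m$. The prescribed gradients can therefore make the two derivatives of $M$ arbitrary, which gives property 2.

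By property 2, the map $(u,v)\mapsto M(u)-M(v)$ is a submersion at $(u_0,v_0)$. So all three properties persist, at nearby points, under $C^1$-small changes of $W$. Symmetric polynomials are $C^1$-dense among smooth symmetric kernels. We thus obtain a nonempty open set of analytic graphons, and $\kappa=2q$ on it by property 2 and Lemma D.2.

Property 1 excludes a continuous decoder. If $m=2q$, then $M$ is a local diffeomorphism at both points, with overlapping images on which the values of $W$ are separated. This excludes a Borel decoder and proves (a).

**Step 2: the noise fills a cube.** Let $\epsilon=d^{-1/2}$, which is of order $\varepsilon_n$. Condition on $(\omega_i,\omega_j)=u$, with $u$ near $u_0$ or $v_0$. We claim that the law of $\hat q_{ij}$ dominates $c\epsilon^{-m}$ times Lebesgue measure on $M(u)+[-\epsilon,\epsilon]^m$.

Given the graph, the $d$ coordinates of $\sqrt{nd}\,(\lambda_i^a,\lambda_j^a)_{k_0/2\le a\le L}$ are independent copies $(X_l,Y_l)$ of a Gaussian vector. By (2) and property 3, with high probability its covariance lies between $2c_1I$ and $CI$. So we may write $X_l=X_l'+\sqrt{c_1}\,\zeta_l$, with $\zeta_l$ standard Gaussian and independent of $(X',Y)$.

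Given $(X',Y)$, the vector $\hat q_{ij}$ is Gaussian. Its $(k,k')$ covariance is
$$c_1d^{-2}\,\mathbf 1\{\lceil k/2\rceil=\lceil k'/2\rceil\}\sum_lY_l^{\lfloor k/2\rfloor}Y_l^{\lfloor k'/2\rfloor}.$$
Distinct lengths with equal $\lceil k/2\rceil$ have distinct $\lfloor k/2\rfloor$. So with high probability this matrix has all its eigenvalues of order $\epsilon^2$.

By Chebyshev's inequality, (2) and the upper bound on $d$, the conditional mean is within $C\epsilon$ of $M(u)$ with probability at least $3/4$. On these events the Gaussian density is at least $c\epsilon^{-m}$ on the cube. This proves the claim.

**Step 3: the two sheets.** The images under $M$ of small neighborhoods of $u_0$ and $v_0$ meet transversally, in a manifold of dimension $2\kappa-m$. The $\epsilon/2$-neighborhood of a fixed compact piece of this manifold has volume at least $c\epsilon^{2m-2\kappa}$.

For each $z$ in that neighborhood, each sheet contains a set of pairs $u$ of measure at least $c\epsilon^\kappa$ with $|M(u)-z|\le\epsilon$. The value $f_n(z)$ is wrong by a constant on at least one of the two sheets. By Step 2,
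$$\mathcal R_n(W)\ge c\,\epsilon^{-m}\epsilon^{2m-2\kappa}\epsilon^\kappa=c\,\epsilon^{m-\kappa}.\qquad∎$$

## F Proofs of Propositions 6.1 and 6.2

*Proof of Proposition 6.1.* The profile has $m_W$ coordinates, so $\kappa\le m_W$.

Suppose the rows $W_x$ have $\epsilon$-nets in $L^2$ of size $C\epsilon^{-p}$. Replacing each row by a net point approximates $W$ within $\epsilon$ by a kernel of rank at most $C\epsilon^{-p}$. Hence
$$\Big\|\sum_{|\mu_j|<t}\mu_jE_j\Big\|_2^2\le C\epsilon^{-p}t^2+\epsilon^2,$$
and we may take $b=4/(2+p)$. All four models have a finite $p$.

By (1), we may take $\bar\kappa=2p$. This settles block models, where $p=0$, and Hölder-by-parts graphons, where $p=q/\alpha$.

On a sphere, each $\Pi_j$ commutes with rotations, so $\xi(x,y)$ depends only on the angle. Move $y$ along a great circle through $x$ and use (1). For a Lipschitz kernel, $\xi$ is Lipschitz in the angle. For a step function, $\|W_y-W_{y'}\|_2^2\le C|y-y'|$, so $\xi$ is $\frac12$-Hölder in the angle. ∎

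*Proof of Proposition 6.2.* **(a)** Let $a\in\mathbb R^{m+1}$ have small, distinct, positive coordinates. The power sums of orders $k\in\{1\}\cup K$ are local coordinates near $a$. So some nearby $a'$ has the same power sums for $k\in K$, but a different sum.

On $\{\pm1\}^{m+1}\times\{\pm1\}^{m+1}$, with the uniform law, define
$$W((x,x'),(y,y'))=\tfrac12+\sum_la_lx_ly_l+\sum_la_l'x_l'y_l'.$$
On the two events $(y,y')=\pm(x,-x')$, we have $W^{(k)}=2^{-k}\pm\sum_l(a_l^k-(a_l')^k)$. These two values agree for $k\in K$ and differ for $k=1$.

**(b)** Use $\mathcal V$ and $H$ from the proof of Lemma D.3, with $\theta=\mu$. For $\nu\in\mathcal V$, the signed measure $\sum_j\mu_j^{k_0-1}\nu_j\delta_{\mu_j}$ on $[-1,1]$ is nonzero, so one of its moments is nonzero. By compactness, there is a finite $m$ with $|H(\mu,\nu)|\ge c$ on $\mathcal V$. Thus $w_h\le h/c$, and the proof of Theorem 4.4(a) applies.

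**(c)** Take $X$ and $t_0$ as in the proof of Theorem 4.2. The Katz scores of the profiles $t$ and $t_0$ at parameter $z$ differ by $z^{k_0}g(z,t)$, where
$$g(z,t)=\sum_j\frac{\mu_j^{k_0-2}(t-t_0)_j}{1-z\mu_j}.$$
If $t\ne t_0$, this meromorphic function of $z$ has a pole, so each of its zeros has finite order.

Suppose it vanishes at $\beta_1,\dots,\beta_m$, to orders $n_1,\dots,n_m\ge1$. Then $F(\beta,t)=(\partial_z^{n_a-1}g(\beta_a,t))_{a\le m}$ has a zero at which its Jacobian in $\beta$ is invertible. For each of the countably many choices of orders, Lemma B.2 shows that this happens for a null set of $\beta$. The Fubini and Lusin–Souslin steps in the proof of Theorem 4.2 complete the argument. ∎
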